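# An Elementary Proof and a Closed Form for Design Sensitivity in Weighted Observational Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Design sensitivity marks the amount of unmeasured confounding beyond which even a very large study cannot detect a true effect. Huang, Soriano, and Pimentel characterized it for weighted estimators under the marginal sensitivity model, using a linear fractional program and a uniform law of large numbers. We give a short proof of their theorem that needs neither. Whether the sensitivity interval excludes zero is determined exactly by two sample averages, so the ordinary law of large numbers suffices. The proof requires only first moments, treats discrete and continuous outcomes together, and allows estimated weights. It also solves their estimating equation in closed form, which yields exact criteria for when augmentation and trimming improve robustness.

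## 1 Introduction

A weighted observational study can adjust only for the covariates that were recorded. Sensitivity analysis asks how strong an omitted confounder must be to overturn the findings, and design sensitivity (Rosenbaum, 2004) anticipates the answer in large samples. Huang, Soriano, and Pimentel (2023), hereafter HSP, developed this idea for weighted estimators.

Their general principle is that power collapses when the worst-case bias reaches the treatment effect. For the variance-based sensitivity model, applying the principle amounts to rearranging a known bias bound. The main mathematical work lies in their Theorem 3.4, on the marginal sensitivity model, where the worst case is the value of a random optimization problem. That theorem is our subject.

This paper makes two contributions. First, we prove the theorem in full, under weaker assumptions, *without solving the optimization problem*. Rejection depends only on the sign of the worst-case estimate, and that sign can be found by optimizing one unit at a time.

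Second, the proof gives an explicit formula where HSP report that no closed form is available:

$$
\widetilde\Lambda=\sqrt{\frac{\mathbb E[w\,(\mu-Y)_+\mid Z=0]}{\mathbb E[w\,(Y-\mu)_+\mid Z=0]}},\qquad \mu=\mathbb E[Y\mid Z=1].
$$

Section 2 fixes notation and reviews earlier work. Section 3 states the theorem and extends it to confidence intervals. Section 4 treats augmentation and trimming, Section 5 compares the formula with the simulations of HSP, and Section 6 closes with open directions. Proofs are in Appendix A, and the proof of the main theorem is entirely contained in Appendix A.1.

## 2 Background

### 2.1 Setting, Notation, and Assumptions

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Z,Y)$. Here $X$ holds the covariates, $Z\in\{0,1\}$ indicates treatment, and $Y=ZY(1)+(1-Z)Y(0)$. Assume overlap: $0<\Pr(Z=1\mid X)<1$.

We write $\mathbb E_0$ for expectation given $Z=0$ and $\hat{\mathbb E}_0$ for the average over the sampled controls. Under either, $Y=Y(0)$. Let $\mu:=\mathbb E[Y\mid Z=1]$, let $\hat\mu$ be the average treated outcome, and let $x_+:=\max(x,0)$.

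The population weight $w=w(X)>0$ is the odds of treatment given $X$, scaled so that $\mathbb E_0w=1$. This scaling is implicit in the formulas of HSP. Design sensitivity is computed in the *favorable situation*, in which there is no unmeasured confounding and the average effect on the treated, $\tau$, is positive. The main theorem uses this only through the relation

$$
\tau=\mu-\mathbb E_0[wY]>0. \tag{1}
$$

**Assumption 1 (First Moments).** $\mathbb E|Y|<\infty$ and $\mathbb E_0[w|Y|]<\infty$.

**Assumption 2 (Consistent Weights).** The weights $\hat w_i\ge0$ used in the analysis satisfy $\hat{\mathbb E}_0\big[\,|\hat w-w|\,(1+|Y|)\big]\overset{p}{\to}0$.

The estimators below are unchanged when all $\hat w_i$ are multiplied by the same positive number, so Assumption 2 need only hold after such a rescaling. They are undefined if an arm is empty or $\hat{\mathbb E}_0\hat w=0$. These events have probability tending to zero, and we ignore them.

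The proof in HSP works with $\hat w=w$ and assumes $\mathbb EY^2,\mathbb Ew^2<\infty$. In that setting Assumption 2 is trivial and Assumption 1 follows from the Cauchy–Schwarz inequality. Appendix A.4 also verifies Assumption 2 for weights fitted by logistic regression.

### 2.2 Review: The Marginal Sensitivity Model

For $\Lambda\ge1$, the marginal sensitivity model (Tan, 2006; Zhao et al., 2019) allows each weight to be multiplied by an unknown factor between $\Lambda^{-1}$ and $\Lambda$. The resulting estimates fill the interval

$$
[\hat L_\Lambda,\hat U_\Lambda]:=\left\{\hat\mu-\frac{\hat{\mathbb E}_0[r\hat wY]}{\hat{\mathbb E}_0[r\hat w]}\;:\;\Lambda^{-1}\le r_i\le\Lambda\text{ for all }i\right\}. \tag{2}
$$

Let $F$ be the distribution function of $Y$ given $Z=0$, with $F^{-1}(u):=\inf\{y:F(y)\ge u\}$. For $\theta\in[0,1]$, set

$$
G_\theta:=\mathbf 1\{Y\ge F^{-1}(1-\theta)\},\qquad r_\theta:=\Lambda G_\theta+\Lambda^{-1}(1-G_\theta).
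$$

Theorem 3.4 of HSP states that any solution in $\Lambda$ of

$$
\mathbb E_0[wY]+\tau=\sup_{\theta\in[0,1]}\frac{\mathbb E_0[r_\theta wY]}{\mathbb E_0[r_\theta w]} \tag{3}
$$

is the design sensitivity. That is, the probability that (2) excludes zero tends to one below the solution and to zero above it. Their statement omits the hats on the endpoints, but their proof concerns the sample interval.

### 2.3 From Worst-Case Values to Worst-Case Signs

HSP proceed by finding the limit of $\hat L_\Lambda$. They invoke a result of Zhao et al. (2019) to restrict the multipliers to threshold rules. They then show that four empirical processes converge uniformly in the threshold, by truncating the tails, constructing brackets, and applying a Glivenko–Cantelli theorem. Atoms require a further splitting of the brackets. Finally, they pass the limit through a ratio and a maximum. We know of no other proof of their theorem in the literature.

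The algebra behind our shortcut is classical. Clearing the denominator of a fractional program is the device of Dinkelbach (1967). The extreme means over a class of bounded density ratios solve an equation balancing positive and negative parts (DeRobertis and Hartigan, 1981), and so are expectiles (Newey and Powell, 1987; Bellini et al., 2014). Expectiles also have a representation as a maximum over tail fractions, much like (3); see Delbaen (2013), and Bücker (2026) for earlier sources and a recent use with missing data. The closest work in causal inference is Yadlowsky et al. (2022), who use the balancing equation to bound conditional means under Rosenbaum's model.

A ratio of expected positive and negative parts is known in finance as a gain–loss ratio (Bernardo and Ledoit, 2000). Such a ratio also gives the design sensitivity of M-statistics in matched pairs (Rosenbaum, 2013).

Our contribution is to apply this algebra in the sample at the single point $\hat\mu$. The endpoint $\hat L_\Lambda$ then never has to be computed or shown to converge, whether as a maximum over thresholds or as an expectile. The proof relies on none of the results just cited.

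## 3 Design Sensitivity from Two Averages

### 3.1 The Main Theorem

Define the weighted shortfall and excess of the control outcomes relative to the treated mean:

$$
A:=\mathbb E_0[w(\mu-Y)_+],\qquad B:=\mathbb E_0[w(Y-\mu)_+].
$$

By (1), $A-B=\tau>0$.

**Theorem 3.1 (Design Sensitivity in Closed Form).** *Suppose that (1) and Assumptions 1 and 2 hold. Let $\widetilde\Lambda:=\sqrt{A/B}$, with $\widetilde\Lambda=\infty$ if $B=0$. For each $\Lambda\in[1,\infty)$:*

*(a) As $n\to\infty$,*

$$
\Pr\big(0\notin[\hat L_\Lambda,\hat U_\Lambda]\big)\to
\begin{cases}1&\text{if }\Lambda<\widetilde\Lambda,\\ 0&\text{if }\Lambda>\widetilde\Lambda.\end{cases}
$$

*(b) $\Lambda$ solves Equation (3) if and only if $\Lambda=\widetilde\Lambda$.*

Parts (a) and (b) together give Theorem 3.4 of HSP. They also settle existence and uniqueness: Equation (3) has exactly one solution if control outcomes exceed $\mu$ with positive probability, and none otherwise.

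The formula has a direct interpretation. To explain away the effect, a confounder must raise the weighted control mean to $\mu$. The best it can do is multiply the weights of controls above $\mu$ by $\Lambda$ and divide the others by $\Lambda$. This succeeds exactly when $\Lambda B\ge A/\Lambda$. The same reasoning is exact in every finite sample.

**Remark.** The general principle in Theorem 3.2 of HSP is also a statement about signs. There, power is the probability that $\hat\tau-k_\alpha\sigma/\sqrt n\ge\xi$, where $\hat\tau$ is the weighted estimator, $\xi$ is the population worst-case bias, and $k_\alpha,\sigma$ are finite constants. If $\hat\tau$ is consistent, this probability tends to one for $\xi<\tau$ and to zero for $\xi>\tau$, with no need for a normal approximation. Their variance-based bound has the form $\xi=c\sqrt{R^2/(1-R^2)}$, which crosses $\tau$ at $R^2=\tau^2/(\tau^2+c^2)$. This is the value in their Theorem 3.3.

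### 3.2 Power of Confidence Intervals

In applications, the interval (2) is widened to account for sampling error. The usual choice is the percentile bootstrap of Zhao et al. (2019), which runs from the $\alpha/2$ quantile of the resampled lower endpoints to the $1-\alpha/2$ quantile of the resampled upper endpoints. Widening does not move the threshold.

**Corollary 3.1 (Design Sensitivity for Confidence Intervals).** *Under the conditions of Theorem 3.1, part (a) also holds for:*

*(i) any interval $[\hat L_\Lambda-\varepsilon_n,\hat U_\Lambda+\varepsilon_n']$ with $\varepsilon_n,\varepsilon_n'\overset p\to0$;*

*(ii) the percentile bootstrap interval at any fixed $\alpha\in(0,1)$, provided Assumption 2 holds for a resample and its weights, with probability taken jointly over sampling and resampling.*

The proviso in (ii) is automatic for known weights and is checked for logistic weights in Appendix A.4. The proof needs no limiting distribution for the endpoints.

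## 4 Exact Criteria for Design Choices

Let $D:=A+B$. In the favorable situation, weighting the controls reproduces the distribution of $(X,Y(0))$ among the treated. Hence

$$
\widetilde\Lambda^2=\frac{D+\tau}{D-\tau},\qquad D=\mathbb E_0\big[w|Y-\mu|\big]=\mathbb E\big[\,|Y(0)-\mu|\;\big|\;Z=1\big]. \tag{4}
$$

Designs are therefore ranked by the single number $\tau/D\in(0,1]$.

### 4.1 Augmentation

Augmenting with a fixed outcome model $g$ amounts to applying (2) to the residuals $e:=Y-g(X)$.

**Corollary 4.1 (When Augmentation Helps).** *In the favorable situation, suppose that Assumptions 1 and 2 hold for both $Y$ and $e$. Let $D_e:=\mathbb E_0\big[w\,|e-\mathbb E(e\mid Z=1)|\big]$. The augmented estimator has design sensitivity $\sqrt{(D_e+\tau)/(D_e-\tau)}$, which exceeds $\widetilde\Lambda$ if and only if $D_e<D$.*

The outcome model need not be correct. HSP obtain a comparison of this kind for the variance-based model, and Corollary 4.1 supplies the counterpart for the marginal model, with absolute deviations in place of variances.

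### 4.2 Trimming

Suppose that units with $w\ge m$ are removed from both arms, where $m$ is fixed and $\Pr(w<m)>0$. Define $\mu_m$, $\tau_m$, and $D_m$ as the means of $Y$, $Y(1)-Y(0)$, and $|Y(0)-\mu_m|$, each given $Z=1$ and $w<m$.

**Corollary 4.2 (When Trimming Helps).** *In the favorable situation, suppose that Assumptions 1 and 2 hold and $\tau_m>0$. The trimmed estimator has design sensitivity $\sqrt{(D_m+\tau_m)/(D_m-\tau_m)}$, which exceeds $\widetilde\Lambda$ if and only if $\tau_m/D_m>\tau/D$.*

The criterion allows heterogeneous effects. Discarding units with large effects lowers $\tau_m$, which can outweigh a reduction in dispersion.

## 5 Illustration: Normal Outcomes

By (4), design sensitivity depends only on $\tau$ and the distribution of $Y(0)$ among the treated. If that distribution is normal with variance $s^2$ and $d:=\tau/s$, then $B=s\{\phi(d)-d\,\Phi(-d)\}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Thus

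$$
\widetilde\Lambda^2=\frac{\phi(d)+d\,\Phi(d)}{\phi(d)-d\,\Phi(-d)}. \tag{5}
$$

One setting simulated by HSP (Appendix C) is exactly of this form: the covariate has no effect on the outcome, $\tau=1$, and $s=1.35$. Equation (5) gives $2.56$, the value they report. In their experiment varying the effect size, the outcomes are only approximately normal, with $s^2\approx1.83$, and the agreement remains close.

| $\tau$ | 0.25 | 0.50 | 1.00 | 1.50 | 2.00 |
|---|---|---|---|---|---|
| Simulation in HSP | 1.27 | 1.59 | 2.55 | 4.16 | 7.02 |
| Equation (5) | 1.26 | 1.59 | 2.56 | 4.18 | 7.00 |

HSP also observed that $\widetilde\Lambda$ barely responds to the variance of the weights, or to their correlation with the outcome, when the effect size and outcome variance are held fixed. Neither quantity appears in (5).

## 6 Conclusion

Under the marginal sensitivity model, a weighted estimate keeps its sign exactly when a ratio of two sample averages exceeds $\Lambda^2$. This reduces the theorem of Huang, Soriano, and Pimentel to the law of large numbers and replaces their estimating equation with a formula.

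Like theirs, our result concerns the interval of Zhao et al. (2019) and says nothing about power at $\Lambda=\widetilde\Lambda$. The finite-sample identity in Appendix A.1 may be a useful starting point for studying power near that threshold. The sharp intervals of Dorn and Guo (2021) impose constraints that link the multipliers of different units, and would need a separate argument.

## Appendix A: Proofs

### A.1 Theorem 3.1 (Design Sensitivity in Closed Form)

**Proof of (a).** Let $\hat A:=\hat{\mathbb E}_0[\hat w(\hat\mu-Y)_+]$ and $\hat B:=\hat{\mathbb E}_0[\hat w(Y-\hat\mu)_+]$. The denominator in (2) is positive, so the estimate with multipliers $r$ has the same sign as $\hat{\mathbb E}_0[r\hat w(\hat\mu-Y)]$. Each $r_i$ appears in just one term of this average. Its minimum over $r$ is therefore $\hat A/\Lambda-\Lambda\hat B$, and its maximum is $\Lambda\hat A-\hat B/\Lambda$. Hence

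$$
\hat L_\Lambda>0\iff\hat A>\Lambda^2\hat B,\qquad\qquad \hat U_\Lambda<0\iff\hat B>\Lambda^2\hat A. \tag{6}
$$

The law of large numbers and Assumption 2 give $\hat\mu\overset p\to\mu$ and $\hat{\mathbb E}_0\hat w\overset p\to1$. Since $x\mapsto x_+$ is 1-Lipschitz,

$$
\Big|\hat A-\hat{\mathbb E}_0[w(\mu-Y)_+]\Big|\le|\hat\mu-\mu|\,\hat{\mathbb E}_0\hat w+\hat{\mathbb E}_0\big[|\hat w-w|\,|\mu-Y|\big]\overset p\to0.
$$

Thus $\hat A\overset p\to A$ by the law of large numbers, and likewise $\hat B\overset p\to B$.

Because $B<A\le\Lambda^2A$, the second event in (6) has probability tending to zero. The probability of the first tends to one if $A>\Lambda^2B$ and to zero if $A<\Lambda^2B$. $\square$

**Proof of (b).** By (1), the left side of (3) is $\mu$. Subtracting it turns (3) into

$$
\sup_\theta\frac{N_\theta}{\mathbb E_0[r_\theta w]}=0,\qquad N_\theta:=\mathbb E_0[r_\theta w(Y-\mu)].
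$$

The denominators lie in $[\Lambda^{-1},\Lambda]$, so this holds if and only if $\sup_\theta N_\theta=0$. As in part (a), $N_\theta\le\Lambda B-A/\Lambda$ for every $\theta$. If $B=0$, this bound is negative and (3) has no solution.

If $B>0$, then $F(\mu)<1$. Take $u\in(F(\mu),1)$ and $q:=F^{-1}(u)$, so that $q>\mu$. Then

$$
N_{1-u}=\Lambda B-A/\Lambda-(\Lambda-\Lambda^{-1})\,\mathbb E_0\big[w(Y-\mu)\mathbf 1\{\mu<Y<q\}\big].
$$

Given $Z=0$, the event $\{\mu<Y<q\}$ has probability $F(q-)-F(\mu)\le u-F(\mu)$. Since $w(Y-\mu)$ is integrable, the last term vanishes as $u\downarrow F(\mu)$. Therefore $\sup_\theta N_\theta=\Lambda B-A/\Lambda$, which is zero exactly when $\Lambda=\sqrt{A/B}$. $\square$

### A.2 Corollary 3.1 (Design Sensitivity for Confidence Intervals)

**Proof.** (i) The proof of Theorem 3.1(a) treats the two endpoints separately and uses no property of $\hat\mu$ other than $\hat\mu\overset p\to\mu$. Replace $\hat\mu$ by $\hat\mu-\varepsilon_n$ for the lower endpoint and by $\hat\mu+\varepsilon'_n$ for the upper endpoint.

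(ii) We first note that the weak law of large numbers holds for a resample under the joint probability. Given an integrable $f(X,Z,Y)$ and $\delta>0$, write $f=f_1+f_2$ with $|f_1|\le K$ and $\mathbb E|f_2|\le\delta$. The resample and sample averages of $f$ then differ by at most $K/\sqrt n+2\delta$ in expected absolute value, which proves the claim. Averages within an arm are ratios of such averages.

The proof of Theorem 3.1(a) therefore applies to the resampled endpoints $\hat L^b_\Lambda$ and $\hat U^b_\Lambda$. Let $p_n$ and $p_n'$ be the proportions of resamples with $\hat L^b_\Lambda>0$ and with $\hat U^b_\Lambda<0$, respectively. Then $\mathbb Ep_n'\to0$, while $\mathbb Ep_n$ tends to one for $\Lambda<\widetilde\Lambda$ and to zero for $\Lambda>\widetilde\Lambda$. Both proportions lie in $[0,1]$, so by Markov's inequality they converge in probability to these limits.

The lower confidence limit is positive exactly when $p_n>1-\alpha/2$. The upper limit can be negative only when $p_n'\ge1-\alpha/2$. The result follows. $\square$

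### A.3 Corollaries 4.1 and 4.2 (Augmentation and Trimming)

**Proof.** For augmentation, Bayes' rule gives $\mathbb E_0[wg(X)]=\mathbb E[g(X)\mid Z=1]$. Thus (1) holds for $e$ with the same $\tau$, and Theorem 3.1 applies to $e$.

For trimming, the event $\{w<m\}$ depends only on $X$, so conditioning on it preserves unconfoundedness and the odds of treatment. After $w$ and $\hat w$ are divided by $\mathbb E_0[w\mid w<m]$, relation (1) holds in the retained population with effect $\tau_m$. Assumptions 1 and 2 carry over, because their integrands are nonnegative and the retained fraction of each arm has a positive limit. The proof of Theorem 3.1 then applies with all averages taken over retained units.

Both comparisons follow from (4), since $(1+x)/(1-x)$ is strictly increasing on $(0,1]$, with value $\infty$ at $x=1$. $\square$

### A.4 Assumption 2 for Logistic Weights

This subsection is not needed for Theorem 3.1. It shows that Assumption 2 covers the fitted weights considered in Assumption 3 of HSP. Suppose that the odds of treatment are $\exp(\beta_0^\top X)$, the logistic information matrix is nonsingular, $\mathbb EY^2<\infty$, and $\mathbb E\sup_{\beta\in S}\exp(\beta^\top X)<\infty$ for every compact $S$. Let $\hat\beta$ be the maximum likelihood estimate.

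We use one standard result (Newey and McFadden, 1994, Theorem 2.7). If random concave functions on $\mathbb R^k$ converge pointwise in probability to a function with a unique maximizer, then their maximizers exist with probability tending to one and converge to it in probability. Applied to the average log-likelihood, this gives $\hat\beta\overset p\to\beta_0$.

For $\delta>0$, define

$$
h_\delta:=(1+|Y|)\sup_{\|\beta-\beta_0\|\le\delta}\big|\exp(\beta^\top X)-\exp(\beta_0^\top X)\big|.
$$

This is integrable by the Cauchy–Schwarz inequality, and $\mathbb E_0h_\delta\to0$ as $\delta\downarrow0$ by dominated convergence. Write $w=c\exp(\beta_0^\top X)$ and scale the fitted weights as $\hat w=c\exp(\hat\beta^\top X)$. With probability tending to one,

$$
\hat{\mathbb E}_0\big[|\hat w-w|(1+|Y|)\big]\le c\,\hat{\mathbb E}_0h_\delta,
$$

and the right side converges in probability to $c\,\mathbb E_0h_\delta$. Letting $\delta\downarrow0$ gives Assumption 2. The only property of the sample used here is the weak law of large numbers, so by Appendix A.2 the same argument covers weights refitted on a resample. $\square$
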